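\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dff}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\ep}{\epsilon}
\newcommand{\dl}{\delta}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Vc}{\check{V}}

\title{Sharp Optimality Gaps for Approximate Common and Private State Representations in Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a decentralized partially observable Markov decision process must compress their common and private histories before dynamic programming becomes practical. Kao and Subramanian stated a bound on the resulting loss in terms of one-step prediction errors. We show that these errors alone cannot control the loss: over horizon $T$, a compression with no prediction error can earn less than $3$ when the optimum is $T$. The missing quantity is a \emph{coordination defect}, which measures how well the agents can separately regenerate what they have just discarded. With this term we prove a bound for every representation in their framework. It lowers the cost of the private reward and observation errors from $O(T^2\ep_p+T^3\dl_p)$ to $O(T\ep_p+T^2\dl_p)$, and all five of its coefficients are optimal. For observation errors in Hellinger distance, the optimal rate is $T^{3/2}$. Finally, a fixed compression that predicts observations exactly is lossless for all tasks whose rewards it determines if and only if its defects vanish.
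\end{abstract}

\section{INTRODUCTION}

In a decentralized partially observable Markov decision process (Dec-POMDP), several agents pursue one objective while holding different information. The common information approach \cite{NMT} turns this into the problem of a single coordinator, who sees the common history and issues \emph{prescriptions} that map private histories to actions. Both kinds of history grow with time, so the states and the actions of the coordinator's dynamic program (DP) soon become unmanageable.

In multi-agent reinforcement learning (MARL), the usual response is to train recurrent encoders whose outputs predict the reward and the next observation. Kao and Subramanian \cite{KS} formalized this practice through approximate sufficient private states (ASPS) and approximate sufficient common states (ASCS). Their main theorem bounds the gap between the exact and compressed DPs in terms of four prediction errors. In that bound, private errors cost a factor of the horizon more than common errors. This raises two questions: is good prediction enough, and is private compression really more expensive?

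In this paper we answer both questions in the negative and determine the worst-case gap. Proposition~\ref{prop:counter} shows that the theorem of \cite{KS} is false as stated, so any correct bound needs a further term. Definition~\ref{dff:defect} supplies this term, the coordination defect. Our main result, Theorem~\ref{thm:main}, holds for every ASPS and ASCS. It removes a factor of the horizon from both private error terms, and it also bounds the loss of the policy that the agents execute. Theorem~\ref{thm:sharp} shows that its total variation coefficients and its Hellinger rate are optimal. Theorem~\ref{thm:nec} shows that defects are unavoidable for each individual model and fixed encoder, if the guarantee is to hold for all tasks. The proof compresses whole continuation plans instead of single actions, which lets us charge each prediction error only once.

\paragraph{Related Work.}
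For one agent, approximate information states and their error bounds are developed in \cite{AIS}. Our treatment of the common state is a version of that theory. Liu and Zhang \cite{LZ} compress common information with errors that are small only in expectation, but leave private information uncompressed. Private compression is studied in \cite{TOT}, and through injective embeddings in \cite{Mao}. Exact criteria that preserve the team optimum include probabilistic equivalence \cite{OWS} and unilaterally sufficient information \cite{TST}. Sang and Maheshwari \cite{SM} truncate both histories and bound the gain from unilateral deviations. Such an equilibrium guarantee does not bound the distance to the team optimum.

For one-shot team problems, the ideas behind our defect are known. Lehrer, Rosenberg and Shmaya \cite{LRS} compare information structures through garblings that use shared randomness. Wu and Lall \cite{WL} and Lemon and Lall \cite{LL} study exact and approximate team sufficient statistics. The defect is the corresponding version of Le Cam's deficiency \cite{LeCam}, and we claim no novelty for its static duality (Lemma~\ref{lem:decode}). Our contribution is the dynamic theory, in which actions signal, compression is repeated and predictions are inexact. Our two-agent examples use the CHSH game \cite{CHSH} and the Popescu--Rohrlich box \cite{PR}; see \cite{AB,Saldi} for such correlations in team theory. The Hellinger bound adapts the total-variance idea of \cite{AMK}.

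\section{PRELIMINARIES}

\paragraph{Notation.}
Superscripts index agents and subscripts index time. All state, action and observation sets are finite. A map between product sets is \emph{local} if it has the form $f(x^{1:N})=(f^1(x^1),\dots,f^N(x^N))$. For distributions $p,q$ we write $pf=\sum_xp(x)f(x)$, $\TV(p,q)=\frac12\|p-q\|_1$ and $\Hel(p,q)=\|\sqrt p-\sqrt q\|_2$. Recall that $\TV\le\Hel\le\sqrt{\mathrm{KL}}$. The symbol $\Kc$ stands for $\TV$ or $\Hel$. At time $t$, the number of remaining decisions is $m=T-t+1$.

\subsection{Dec-POMDP Model}

There are $N$ agents and the horizon is $T$. At time $t$ the state $S_t$ generates an observation $O_t=(O_t^0,\dots,O_t^N)$. Everyone sees $O_t^0$, and agent $n$ also sees $O_t^n$. The joint action $A_t=A_t^{1:N}$ yields a reward $R_t$ with mean $r_t(S_t,A_t)\in[0,L]$, and $S_{t+1}$ is drawn from a kernel given $(S_t,A_t)$. The team maximizes $\E\sum_tR_t$. The assumption $|R_t|\le\bar R$ of \cite{KS} corresponds, after a shift, to $L=2\bar R$. A reward may be part of the next common observation, but we do not require this.

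For a distribution $b$ of $S_t$ and a joint action $a$, let $r_t(b,a)$ be the mean reward and $p_t(\cdot|b,a)$ the law of $O_{t+1}$. Let $\tau_t(b,a,o)$ be the posterior of $S_{t+1}$ given $O_{t+1}=o$. We take $O_{T+1}$ to be constant and all values at time $T+1$ to be zero.

\subsection{Common Information based DP}

Agent $n$ has private history $H_t^n=(O_{1:t}^n,A_{1:t-1}^n)$, and $H_t=H_t^{1:N}$. A prescription $\Gamma_t$ is a local map with $A_t=\Gamma_t(H_t)$. The coordinator chooses it as a function of the \emph{full common state} (FCS) $C_t=(O_{1:t}^0,\Gamma_{1:t-1})$. By \cite{NMT}, the team optimum is computed by
\[
V_t(c)=\max_\gamma\E[R_t+V_{t+1}(C_{t+1})\mid c,\gamma].
\]
We consider only FCSs whose observations have positive probability under their prescriptions. A history $h$ is \emph{admissible} at $c$ if $\P(h|c)>0$, and then we put $b(c,h)=\P(S_t\in\cdot\mid c,h)$. Bayes' rule gives the following fact.

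\begin{quote}
(F) Let $h$ be admissible at $c$, let $a=\gamma(h)$, and suppose $p_t(o|b(c,h),a)>0$. Then $h'=(h,a,o^{1:N})$ is admissible at $c'=(c,\gamma,o^0)$, and $b(c',h')=\tau_t(b(c,h),a,o)$.
\end{quote}

\subsection{ASPS and ASCS Framework}

Consider encoders $Z_t^n=\vartheta_t^n(C_t,H_t^n)$. Write $Z_t=Z_t^{1:N}=\vartheta_t(C_t,H_t)$ and $\bar b(c,z)=\P(S_t\in\cdot\mid c,z)$. An \emph{ASPS-based prescription} is a local map $\lambda$ with $A_t=\lambda(Z_t)$; at $c$ it acts as the prescription $\lambda\circ\vartheta_t(c,\cdot)$. A coordinator's policy that uses only these is called ASPS-based.

\begin{dff}[\cite{KS}]\label{dff:ASPS}
The encoders form an $(\ep_p,\dl_p)$-ASPS if the following hold for all $t$, $c$, admissible $h$ and joint actions $a$, where $z=\vartheta_t(c,h)$.
\begin{description}
\item[(ASPS1)] After an ASPS-based prescription, $Z_{t+1}^n$ is a function of $(C_{t+1},Z_t^n,O_{t+1}^n)$.
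\item[(ASPS2)] $|r_t(b(c,h),a)-r_t(\bar b(c,z),a)|\le\ep_p/4$.
\item[(ASPS3)] $\Kc\big(p_t(\cdot|b(c,h),a),\,p_t(\cdot|\bar b(c,z),a)\big)\le\dl_p/8$.
\end{description}
\end{dff}

\begin{dff}[\cite{KS}]\label{dff:ASCS}
An encoder $Z_t^0=\vartheta_t^0(C_t)$, with predictors $\check r_t\in[0,L]$ and $\check p_t$, is an $(\ep_c,\dl_c)$-ASCS if the following hold for all $t$, $c$ and ASPS-based $\lambda$, where $z^0=\vartheta_t^0(c)$.
\begin{description}
\item[(ASCS1)] $\vartheta_{t+1}^0(c,\lambda,o^0)=\phi_{t+1}^0(z^0,\lambda,o^0)$ for a fixed map $\phi^0_{t+1}$.
\item[(ASCS2)] $|\E[R_t|c,\lambda]-\check r_t(z^0,\lambda)|\le\ep_c$.
\item[(ASCS3)] $\Kc\big(\P(O_{t+1}^0\in\cdot\mid c,\lambda),\,\check p_t(\cdot|z^0,\lambda)\big)\le\dl_c/2$.
\end{description}
\end{dff}

These definitions keep the constants of \cite{KS} and are slightly more permissive. There, $Z_{t+1}^n$ is always a function of $(Z_t^n,\Gamma_t,O_{t+1}^0,O_{t+1}^n)$, and the predictors are the conditional mean and law given $(z^0,\lambda)$. The examples in Proposition~\ref{prop:counter} and Theorem~\ref{thm:sharp} meet these stricter requirements.

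The two compressed DPs are
\begin{align*}
\Vh_t(c)&=\max_\lambda\E[R_t+\Vh_{t+1}(C_{t+1})\mid c,\lambda],\\
\Vc_t(z^0)&=\max_\lambda\Big\{\check r_t(z^0,\lambda)+\sum_{o^0}\check p_t(o^0|z^0,\lambda)\,\Vc_{t+1}\big(\phi_{t+1}^0(z^0,\lambda,o^0)\big)\Big\}.
\end{align*}
Let $\check d$ be a maximizing policy for the second DP, and let $V_t^{\check d}(c)$ be its true expected return from $c$. For $\Kc=\TV$, Theorem~7 of \cite{KS} asserts that
\begin{equation}\label{eq:KS}
V_t(c)-\Vc_t(\vartheta_t^0(c))\le\binom m2(\ep_p+T\bar R\dl_p)+m(\ep_c+\ep_p)+(m-1)T\bar R\dl_c .
\end{equation}

\section{APPROXIMATE STATE REPRESENTATIONS}

We first treat private compression, which is where the new term arises. We then add common compression and show that the combined bound is sharp.

\subsection{Compressing Private States}\label{sec:private}

\begin{prop}\label{prop:counter}
For every $T$ there is a two-agent Dec-POMDP with commonly observed rewards in $\{0,1\}$, a $(0,0)$-ASPS and a $(0,0)$-ASCS such that
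\[
V_1=T,\qquad \Vh_1=\Vc_1=\sum_{k=1}^T(3/4)^k<3 .
\]
In particular, \eqref{eq:KS} is false.
\end{prop}

\begin{proof}
At each time draw fresh independent fair bits $Q_t^1,Q_t^2,W_t^1$, and set $W_t^2=W_t^1\oplus Q_t^1Q_t^2$. The state consists of these four bits and a flag $F_t$, with $F_1=1$. Let $O_t^0=F_t$ and $O_t^n=(Q_t^n,W_t^n)$. Actions are bits, and
\[
R_t=F_{t+1}=F_t\,\mathbf 1\{A_t^1\oplus A_t^2=Q_t^1Q_t^2\}.
\]
Take $Z_t^n=Q_t^n$ and $Z_t^0=F_t$. The reward and the law of $O_{t+1}$ are determined by $(F_t,Z_t,A_t)$, and $Z_t$ is uniform given any FCS. Hence all four errors are zero.

Playing $A_t^n=W_t^n$ earns $T$. On the other hand, no local $\lambda$ satisfies all four equations $\lambda^1(q^1)\oplus\lambda^2(q^2)=q^1q^2$, since their sum modulo $2$ reads $0=1$. The zero map satisfies three of them. So the best ASPS-based prescription keeps the flag up with probability $3/4$ at each step.
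\end{proof}

The example also locates a gap in the proof of \eqref{eq:KS}. The proof of Proposition~13 in \cite{KS} picks a representative history for each value of the \emph{joint} ASPS and copies the optimal action there. The resulting map need not be local, and in the example it never is.

The discarded bits $W_t^n$ add nothing to a joint prediction, but the agents cannot reproduce their correlation on their own. The next definition measures this obstruction.

\begin{dff}\label{dff:defect}
For jointly distributed $Y=Y^{1:N}$ and $Z=Z^{1:N}$, the \emph{coordination defect} is
\[
D(Y|Z)=\min_\nu\TV\big(\mathrm{Law}(Z,Y),\,\mathrm{Law}(Z,f(Z))\big),
\]
where $f\sim\nu$ is a random local map, independent of $Z$. Put $Y_1^n=O_1^n$, and $Y_t^n=(Z_{t-1}^n,O_t^n)$ for $t>1$. Under $\P(\cdot|C_t=c)$, define $\kappa_t(c)=D(Y_t|Z_t)$ and $\bar\kappa_t(c)=D(H_t|Z_t)$. The \emph{accumulated defect} is
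\begin{equation}\label{eq:K}
K_t(c)=m\,\bar\kappa_t(c)+\max_{d\ \mathrm{ASPS\text{-}based}}\E^d\Big[\sum_{s=t+1}^T(T-s+1)\,\kappa_s(C_s)\Bigm|c\Big].
\end{equation}
\end{dff}

If all defects in \eqref{eq:K} are at most $\kappa$, then $K_t(c)\le\binom{m+1}2\kappa$. Since $\bar\kappa_1=\kappa_1$, the quantity $K_1$ involves only the private inputs and outputs of single encoder updates, and only under compressed policies.

\begin{thm}\label{thm:private}
For every $(\ep_p,\dl_p)$-ASPS and every FCS $c$ at time $t$,
\[
V_t(c)-\Vh_t(c)\le\frac{m\ep_p}4+
\begin{cases}
\frac18L\binom m2\dl_p+LK_t(c),&\Kc=\TV,\\[3pt]
\frac12Lm^{3/2}\dl_p+\frac54LK_t(c),&\Kc=\Hel.
\end{cases}
\]
\end{thm}

The proof is in Section~\ref{sec:analysis}. Errors that are small only on average can be handled when the encoders are \emph{prescription-free}. By this we mean that
\[
Z_1^n=\phi_1^n(O_1^0,O_1^n),\qquad Z_{t+1}^n=\phi_{t+1}^n(O_{1:t+1}^0,Z_t^n,A_t^n,O_{t+1}^n)
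\]
for fixed maps defined on all arguments. Such encoders satisfy (ASPS1).

\begin{prop}\label{prop:average}
Take prescription-free encoders, and let $\tilde r_t\in[0,L]$ and $\tilde p_t$ be predictors that depend on $(O_{1:t}^0,Z_t,A_t)$. In place of (ASPS2) and (ASPS3), assume that for every policy and every $t$,
\[
\E\,|r_t(b(C_t,H_t),A_t)-\tilde r_t|\le\ep,\qquad
\E\,\TV\big(p_t(\cdot|b(C_t,H_t),A_t),\tilde p_t\big)\le\dl .
\]
Then $\E[V_1(C_1)-\Vh_1(C_1)]\le2T\ep+2L\binom T2\dl+L\,\E K_1(C_1)$.
\end{prop}

Appendix~\ref{app:average} contains the proof.

\subsection{Compressing Common States}\label{sec:common}

Once prescriptions are ASPS-based, the coordinator faces a single-agent problem. The standard simulation argument then applies, as in \cite{AIS}. We give it in Appendix~\ref{app:common} to fix the constants.

\begin{thm}\label{thm:common}
For every $(\ep_c,\dl_c)$-ASCS and every FCS $c$ at time $t$, with $z^0=\vartheta_t^0(c)$,
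\[
\max\big\{\Vh_t(c)-\Vc_t(z^0),\ \Vc_t(z^0)-V_t^{\check d}(c)\big\}\le m\ep_c+
\begin{cases}
\frac12L\binom m2\dl_c,&\Kc=\TV,\\[3pt]
\frac13Lm^{3/2}\dl_c,&\Kc=\Hel.
\end{cases}
\]
\end{thm}

\subsection{Main Result}\label{sec:main}

\begin{thm}\label{thm:main}
Take any $(\ep_p,\dl_p)$-ASPS, any $(\ep_c,\dl_c)$-ASCS and any FCS $c$ at time $t$. Let $m=T-t+1$. If $\Kc=\TV$, then
\begin{equation}\label{eq:mainTV}
V_t(c)-\Vc_t(\vartheta_t^0(c))\le m\Big(\frac{\ep_p}4+\ep_c\Big)+L\binom m2\Big(\frac{\dl_p}8+\frac{\dl_c}2\Big)+LK_t(c).
\end{equation}
If $\Kc=\Hel$, then
\begin{equation}\label{eq:mainH}
V_t(c)-\Vc_t(\vartheta_t^0(c))\le m\Big(\frac{\ep_p}4+\ep_c\Big)+Lm^{3/2}\Big(\frac{\dl_p}2+\frac{\dl_c}3\Big)+\frac54LK_t(c).
\end{equation}
With $\ep_c$ and $\dl_c$ doubled, the right-hand sides also bound the executed loss $V_t(c)-V_t^{\check d}(c)$.
\end{thm}

\begin{proof}
Write $V_t-\Vc_t=(V_t-\Vh_t)+(\Vh_t-\Vc_t)$ and apply Theorems~\ref{thm:private} and~\ref{thm:common}. For the executed loss, add the bound on $\Vc_t-V_t^{\check d}$.
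\end{proof}

The coefficients do not depend on the number of agents or on the size of any space. The table compares \eqref{eq:KS} with \eqref{eq:mainTV} when $L=2\bar R$ and all defects are at most $\kappa$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccccc}
\text{coefficient of}&\ep_p&\dl_p&\ep_c&\dl_c&\kappa\\\hline
\text{asserted in \eqref{eq:KS}}&\binom{m+1}2&T\bar R\binom m2&m&(m-1)T\bar R&0\\
\text{proved in \eqref{eq:mainTV}}&\frac m4&\frac14\bar R\binom m2&m&\bar R\binom m2&2\bar R\binom{m+1}2
\end{array}
\]

The next two theorems, proved in Appendix~\ref{app:lower}, are converses.

\begin{thm}\label{thm:sharp}
(a) Let $\Kc=\TV$, $\ep:=\ep_p/4+\ep_c\le L/2$, $\dl_p\le4$, $\dl_c\le1$ and $\kappa\le1/4$. Let $G$ be the supremum of $V_1-\Vc_1$ over all models of horizon $T$ and all representations with these errors and with defects at most $\kappa$. Put $x_k=\ep/L+(k-1)(\dl_p/8+\dl_c/2)+k\kappa$. Then
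\[
L\sum_{k=1}^T(1-e^{-x_k})\le G\le L\sum_{k=1}^T\min\{1,x_k\}.
\]
(b) Let $\Kc=\Hel$, $T\ge2$ and $0\le\beta\le T^{-1/2}$. There is an instance with $\dl_p=8\beta$, and with all other errors and all defects zero, in which $V_1-\Vc_1\ge L\beta T^{3/2}/22$. The same holds with $\dl_c=2\beta$ in place of $\dl_p=8\beta$.
\end{thm}

The two sides of (a) are always within a factor $e/(e-1)$ of each other. Their ratio tends to $1$ as the five parameters tend to $0$. Since $L\sum_kx_k$ is the bound in the last row of the table for $m=T$, none of the five coefficients in that row can be lowered.

We now fix the dynamics and prescription-free encoders, and let only the task vary. A \emph{test} gives each agent an additional action component, its \emph{report}, which the dynamics and the encoders ignore. It then replaces the rewards by arbitrary $[0,L]$-valued functions of $(O_{1:t}^0,Z_t,A_t)$ and the current reports. The observations are unchanged. Appending $(O_{1:t}^0,O_t,Z_t)$ to the state makes a test a Dec-POMDP, in which $\ep_p=0$.

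\begin{thm}\label{thm:nec}
Let prescription-free encoders satisfy (ASPS3) with $\Kc=\TV$. Let $\kappa^*$ be the maximum of $\E^d\kappa_t(C_t)$ over times $t$ and ASPS-based policies $d$. Then
\[
L\kappa^*\le\sup_{\mathrm{tests}}\E[V_1(C_1)-\Vh_1(C_1)]\le L\binom{T+1}2\kappa^*+\frac L8\binom T2\dl_p .
\]
In particular, when $\dl_p=0$, the compression is lossless for every test if and only if $\kappa^*=0$.
\end{thm}

\subsection{Comparisons to Existing Schemes}\label{sec:compare}

Two estimates, proved in Appendix~\ref{app:defect}, connect the defect to familiar quantities. Let $\TC(Y)$ be the total correlation of $Y^{1:N}$, that is, the KL divergence of their joint law from the product of its marginals.

\begin{prop}\label{prop:defect}
Let $Z$ be a local function of $Y$, and put $X^n=(Z^{1:n-1},Y^{n+1:N})$. Then
\begin{align}
D(Y|Z)&\le\sqrt{\tfrac12\big(\TC(Y)-\TC(Z)\big)},\label{eq:TC}\\
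D(Y|Z)&\le\sum_{n=1}^N\E\,\TV\big(\P(X^n\in\cdot\mid Y^n),\,\P(X^n\in\cdot\mid Z^n)\big).\label{eq:tri}
\end{align}
\end{prop}

\paragraph{Relation to \cite{KS}.}
Suppose the private histories are independent given each FCS. By \eqref{eq:TC}, $K_t=0$ for every ASPS. For such models \eqref{eq:KS} is therefore true, and Theorem~\ref{thm:main} improves its private terms by a factor of order $T$ at $t=1$. For general two-agent models, \eqref{eq:TC} suggests adding the loss $I(Y_t^1;Y_t^2|C_t)-I(Z_t^1;Z_t^2|C_t)$ to the training scheme of \cite{KS}. This is a conditional form of the co-clustering objective of \cite{DMM}.

\paragraph{Relation to \cite{TOT}.}
Sufficient private information includes the consistency condition $\P(Z_t^{-n}|C_t,H_t^n)=\P(Z_t^{-n}|C_t,Z_t^n)$, where $-n$ denotes the other agents. Adding this condition does not repair \eqref{eq:KS}. It holds in Proposition~\ref{prop:counter}, because there $Q_t^{-n}$ is a fair bit independent of $(C_t,H_t^n)$. Inequality \eqref{eq:tri} gives a condition that does suffice: each agent's state should predict the compressed states of lower-numbered agents jointly with the encoder inputs of higher-numbered agents. Ordered conditions of this kind appear for static teams in \cite{WL}.

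\paragraph{Relation to \cite{OWS,TST}.}
Applied to $(O_{1:t}^0,Z_t^n)$, these exact criteria make $H_t^n$ independent of $(S_t,H_t^{-n})$ given $(C_t,Z_t^n)$. By \eqref{eq:tri}, the defects then vanish. The converse fails. If two agents privately see the same irrelevant coin and both discard it, the conditional independence is violated, but shared randomness regenerates the coin and the defect is zero.

\section{OPTIMALITY GAP ANALYSIS}\label{sec:analysis}

This section proves Theorem~\ref{thm:private}. The argument of \cite{KS} compares each compressed action with an optimal continuation, so it pays for all future errors again at every step. We instead construct a potential that satisfies a Bellman inequality containing only the current step's errors.

\subsection{Supervisor's Functions}

A \emph{plan} of agent $n$ at time $s$ is a policy tree \cite{HBZ}. It consists of an action and, for every pair $(o^0,o^n)$, a plan at time $s+1$. For a joint plan $g=g^{1:N}$, let $a(g)$ be its first joint action and $g[o]$ its continuation after the observation $o$. The $n$-th component of $g[o]$ depends only on $(g^n,o^0,o^n)$. The return of $g$ when $S_s\sim b$ lies in $[0,L(T-s+1)]$ and satisfies
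\begin{equation}\label{eq:plan}
J_s(b,g)=r_s(b,a)+\sum_op_s(o|b,a)\,J_{s+1}(\tau_s(b,a,o),g[o]),\qquad a=a(g).
\end{equation}
Fix an optimal coordinator's policy starting from an FCS $c$ at time $t$. Its prescriptions are functions of the later common observations, so it assigns a plan to each private history of each agent. Hence there is a local map $\sigma^*$ with
\begin{equation}\label{eq:opt}
V_t(c)=\E[J_t(b(c,H_t),\sigma^*(H_t))\mid c].
\end{equation}

As in \cite{KS}, we use a supervisor who can inspect joint histories. Our supervisor evaluates a fixed plan at the most favorable history consistent with the ASPS. Taking the best case over an aggregated class is familiar from bounded-parameter MDPs \cite{GLD}.

\begin{dff}
For an FCS $c$ at time $s$, a value $z$ with $\P(z|c)>0$ and a joint plan $g$, let
\[
J_s^S(c,z,g)=\max\{J_s(b(c,h),g):\ h\text{ admissible at }c,\ \vartheta_s(c,h)=z\}.
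\]
\end{dff}

\subsection{Proof of Theorem~\ref{thm:private}}

Both cases of the theorem follow from one proposition.

\begin{prop}\label{prop:master}
Fix $t$ and put $M=Lm$. Let $\psi:[0,M]\to\mathbb R$ be nondecreasing, with $x\le\psi(x)\le Bx$. Suppose that for $k=1,\dots,m$,
\begin{equation}\label{eq:psi}
\psi(r+pf)\le r+q(\psi\circ f)+\eta_k
\end{equation}
whenever $r\in[0,L]$, $0\le f\le L(k-1)$ and $\Kc(p,q)\le\dl_p/8$. Then
\[
V_t(c)-\Vh_t(c)\le\frac{m\ep_p}4+\sum_{k=1}^m\eta_k+BLK_t(c).
\]
\end{prop}

We need two lemmas. The first says that a local rule based on $Y$ can be replaced by one based on $Z$, at a cost proportional to the defect.

\begin{lem}\label{lem:decode}
We have
\begin{equation}\label{eq:dual}
D(Y|Z)=\max_{0\le u\le1}\Big\{\E\,u(Z,Y)-\max_{f\ \mathrm{local}}\E\,u(Z,f(Z))\Big\}.
\end{equation}
Consequently, for every local map $\sigma$ and every function $\Phi$ with values in $[0,\ell]$, there is a local map $\sigma'$ with
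\[
\E\,\Phi(Z,\sigma(Y))\le\E\,\Phi(Z,\sigma'(Z))+\ell D(Y|Z).
\]
\end{lem}

\begin{proof}
Insert $\TV(P,Q)=\max_{0\le u\le1}(Pu-Qu)$ into Definition~\ref{dff:defect}. The objective is affine in each of $u$ and $\nu$, and both range over polytopes. The minimax theorem gives \eqref{eq:dual}. For the consequence, assume $\ell>0$ and take $u(z,y)=\Phi(z,\sigma(y))/\ell$. Let $f$ be a best local map for this $u$, and put $\sigma'=\sigma\circ f$.
\end{proof}

For $s\ge t$, define the potential
\[
U_s(c)=\max_{\sigma\ \mathrm{local}}\E\big[\psi\big(J_s^S(c,Z_s,\sigma(Z_s))\big)\bigm|c\big],\qquad U_{T+1}=0,
\]
where $\sigma$ maps ASPSs to plans. The second lemma is the Bellman inequality.

\begin{lem}\label{lem:bellman}
Under the hypotheses of Proposition~\ref{prop:master}, let $t\le s\le T$ and $k=T-s+1$. For each FCS $c$ at time $s$ there is an ASPS-based prescription $\lambda$ with
\[
U_s(c)\le\frac{\ep_p}4+\eta_k+\E\big[R_s+U_{s+1}(C_{s+1})+BL(k-1)\kappa_{s+1}(C_{s+1})\bigm|c,\lambda\big].
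\]
The last two terms in the expectation are zero when $s=T$.
\end{lem}

\begin{proof}
Let $\sigma$ attain $U_s(c)$, and let $\lambda(z)=a(\sigma(z))$. This map is local.

Fix $z$ with $\P(z|c)>0$, and put $g=\sigma(z)$ and $a=\lambda(z)$. Let $h$ attain $J_s^S(c,z,g)$, and write
\[
b=b(c,h),\qquad p=p_s(\cdot|b,a),\qquad q=p_s(\cdot|\bar b(c,z),a).
\]
Under $\lambda$, all histories with ASPS $z$ take the action $a$. So $q$ is the true law of $O_{s+1}$ given $(c,z,\lambda)$, and $r_s(\bar b(c,z),a)$ is the true mean reward. Also $q\ge\P(h|c,z)\,p$, so $p(o)>0$ implies $q(o)>0$.

For $o$ with $q(o)>0$, let $c'=(c,\lambda,o^0)$, and let $z'$ be the next ASPS, which (ASPS1) determines from $(c',z,o)$. Then $\P(z'|c')>0$, and we may set $f(o)=J_{s+1}^S(c',z',g[o])$. Set $f(o)=0$ for all other $o$.

If $p(o)>0$, then by (F) the history $(h,a,o^{1:N})$ is admissible at $c'$ and has belief $\tau_s(b,a,o)$. Its ASPS is $z'$. It is therefore a candidate in the maximum that defines $f(o)$, which gives $J_{s+1}(\tau_s(b,a,o),g[o])\le f(o)$. By \eqref{eq:plan},
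\[
J_s^S(c,z,g)\le r_s(b,a)+pf .
\]
Apply $\psi$, then \eqref{eq:psi} with (ASPS3), and then (ASPS2). This gives
\[
\psi\big(J_s^S(c,z,g)\big)\le\frac{\ep_p}4+\eta_k+r_s(\bar b(c,z),a)+q(\psi\circ f).
\]
Averaging over $z$, we obtain
\[
U_s(c)\le\frac{\ep_p}4+\eta_k+\E\Big[R_s+\psi\big(J_{s+1}^S(C_{s+1},Z_{s+1},\sigma(Z_s)[O_{s+1}])\big)\Bigm|c,\lambda\Big].
\]

Finally, condition on $C_{s+1}=c'$, which fixes $O_{s+1}^0$. The $n$-th component of $\sigma(Z_s)[O_{s+1}]$ then depends only on $(Z_s^n,O_{s+1}^n)=Y_{s+1}^n$. Apply Lemma~\ref{lem:decode} with $\Phi=\psi\circ J_{s+1}^S(c',\cdot,\cdot)$ and $\ell=BL(k-1)$. It bounds the conditional mean of the $\psi$ term by $U_{s+1}(c')+BL(k-1)\kappa_{s+1}(c')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
By \eqref{eq:opt}, the definition of $J^S_t$, the inequality $x\le\psi(x)$ and Lemma~\ref{lem:decode},
\[
V_t(c)\le\E\big[\psi\big(J_t^S(c,Z_t,\sigma^*(H_t))\big)\bigm|c\big]\le U_t(c)+BLm\,\bar\kappa_t(c).
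\]
Let $d$ be the policy that uses the prescription of Lemma~\ref{lem:bellman} at every FCS. Iterating that lemma gives
\[
U_t(c)\le\frac{m\ep_p}4+\sum_{k=1}^m\eta_k+\E^d\Big[\sum_{s=t}^TR_s+BL\sum_{s=t+1}^T(T-s+1)\kappa_s(C_s)\Bigm|c\Big].
\]
Since $d$ is ASPS-based, its return is at most $\Vh_t(c)$. The defect terms in the two displays add up to at most $BLK_t(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
Put $\zeta=\dl_p/8$. For $\Kc=\TV$, apply Proposition~\ref{prop:master} with $\psi(x)=x$, $B=1$ and $\eta_k=L(k-1)\zeta$.

For $\Kc=\Hel$, put $\alpha=\zeta\sqrt m$, so that $\frac12Lm^{3/2}\dl_p=4M\alpha$. If $\alpha=0$, the first case applies. If $\alpha>1/4$, the claim follows from $V_t-\Vh_t\le M$. Otherwise take $\psi(x)=x+\alpha x^2/M$. We may use $B=5/4$, and $0\le\psi'\le3/2$ on $[0,M]$.

Let $r,f,p,q$ be as in \eqref{eq:psi}, and let $v$ be the variance of $f$ under $q$. By the Cauchy--Schwarz inequality,
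\[
pf-qf=\sum(\sqrt p-\sqrt q)^2(f-qf)+2\sum(\sqrt p-\sqrt q)\sqrt q\,(f-qf)\le\zeta^2M+2\zeta\sqrt v .
\]
Hence $\psi(r+pf)\le\psi(r+qf)+\frac32\zeta^2M+3\zeta\sqrt v$. Expanding the square,
\[
\psi(r+qf)=r+q(\psi\circ f)-\frac{\alpha v}M+\frac\alpha M\,r(r+2qf),\qquad r(r+2qf)\le L^2(2k-1).
\]
Since $3\zeta\sqrt v-\alpha v/M\le9\zeta^2M/(4\alpha)$, inequality \eqref{eq:psi} holds with
\[
\eta_k=\frac32\zeta^2M+\frac{9\zeta^2M}{4\alpha}+\frac{\alpha L^2(2k-1)}M .
\]
Using $m\zeta^2=\alpha^2$, we get $\sum_k\eta_k=M\alpha\big(\frac32\alpha+\frac94+1\big)\le4M\alpha$, as required.
\end{proof}

\section{CONCLUSION}

A private representation has to preserve the agents' ability to coordinate as well as their ability to predict. Once the coordination defect is accounted for, private and common prediction errors accumulate at the same rate, and in total variation we have found the optimal coefficients. We have not optimized the Hellinger constants or the factor of two on the common errors in the executed loss. The number of samples needed to learn encoders with small defects remains open.

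\begin{thebibliography}{99}
\bibitem{AB} V.~Anantharam and V.~Borkar. Common randomness and distributed control: a counterexample. \emph{Systems \& Control Letters}, 2007.
\bibitem{AMK} M.~G. Azar, R.~Munos and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 2013.
\bibitem{CHSH} J.~Clauser, M.~Horne, A.~Shimony and R.~Holt. Proposed experiment to test local hidden-variable theories. \emph{Physical Review Letters}, 1969.
\bibitem{DMM} I.~Dhillon, S.~Mallela and D.~Modha. Information-theoretic co-clustering. \emph{KDD}, 2003.
\bibitem{GLD} R.~Givan, S.~Leach and T.~Dean. Bounded-parameter Markov decision processes. \emph{Artificial Intelligence}, 2000.
\bibitem{HBZ} E.~Hansen, D.~Bernstein and S.~Zilberstein. Dynamic programming for partially observable stochastic games. \emph{AAAI}, 2004.
\bibitem{KS} H.~Kao and V.~Subramanian. Common information based approximate state representations in multi-agent reinforcement learning. \emph{AISTATS}, 2022. Statements and numbering here refer to arXiv:2110.12603.
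\bibitem{LeCam} L.~Le Cam. Sufficiency and approximate sufficiency. \emph{Annals of Mathematical Statistics}, 1964.
\bibitem{LRS} E.~Lehrer, D.~Rosenberg and E.~Shmaya. Signaling and mediation in games with common interests. \emph{Games and Economic Behavior}, 2010.
\bibitem{LL} A.~Lemon and S.~Lall. Approximate sufficient statistics for team decision problems. \emph{AAAI Spring Symposium}, 2016.
\bibitem{LZ} X.~Liu and K.~Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705; preliminary version in \emph{ICML}, 2023.
\bibitem{Mao} W.~Mao, K.~Zhang, E.~Miehling and T.~Ba\c{s}ar. Information state embedding in partially observable cooperative multi-agent reinforcement learning. \emph{CDC}, 2020.
\bibitem{NMT} A.~Nayyar, A.~Mahajan and D.~Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. \emph{IEEE Transactions on Automatic Control}, 2013.
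\bibitem{OWS} F.~Oliehoek, S.~Whiteson and M.~Spaan. Lossless clustering of histories in decentralized POMDPs. \emph{AAMAS}, 2009.
\bibitem{PR} S.~Popescu and D.~Rohrlich. Quantum nonlocality as an axiom. \emph{Foundations of Physics}, 1994.
\bibitem{Saldi} N.~Saldi et al. Non-signaling approximations of stochastic team problems. arXiv:1905.07162.
\bibitem{SM} L.~Sang and C.~Maheshwari. Nash approximation gap in truncated infinite-horizon partially observable Markov games. arXiv:2604.05131.
\bibitem{AIS} J.~Subramanian, A.~Sinha, R.~Seraj and A.~Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. \emph{JMLR}, 2022.
\bibitem{TST} D.~Tang, V.~Subramanian and D.~Teneketzis. Information compression in dynamic games. arXiv:2407.12318.
\bibitem{TOT} H.~Tavafoghi, Y.~Ouyang and D.~Teneketzis. A unified approach to dynamic decision problems with asymmetric information, Part I: non-strategic agents. arXiv:1812.01130.
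\bibitem{WL} J.~Wu and S.~Lall. A theory of sufficient statistics for teams. \emph{CDC}, 2014.
\end{thebibliography}

\appendix

\section{Omitted Analysis in Section~\ref{sec:private}}\label{app:average}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
Suppressing the argument $o^0_{1:t}$, define the predicted return of a plan by
\[
\tilde J_t(z,g)=\tilde r_t(z,a)+\sum_o\tilde p_t(o|z,a)\,\tilde J_{t+1}(\phi_{t+1}(z,a,o),g[o]),\qquad a=a(g).
\]
It lies in $[0,L(T-t+1)]$. Consider any policy, and any plan $g_t$ that is a function of $(C_t,H_t)$ with $a(g_t)=A_t$. Conditioning on $(C_t,H_t)$ and using the hypotheses gives
\begin{equation}\label{eq:avg}
\Big|\E\,\tilde J_t(Z_t,g_t)-\E\big[R_t+\tilde J_{t+1}(Z_{t+1},g_t[O_{t+1}])\big]\Big|\le\ep+L(T-t)\dl .
\end{equation}
The right-hand sides sum to $\mathcal E=T\ep+L\binom T2\dl$. First apply \eqref{eq:avg} to an optimal policy, with $g_1=\sigma^*(H_1)$ as in \eqref{eq:opt} and $g_{t+1}=g_t[O_{t+1}]$. Telescoping gives $\E V_1\le\E\tilde J_1(Z_1,\sigma^*(H_1))+\mathcal E$.

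Next we build an ASPS-based policy forward in time. Given $C_1$, Lemma~\ref{lem:decode} replaces $\sigma^*(H_1)$ by a local function $g_1'$ of $Z_1$. The conditional mean of $\tilde J_1$ drops by at most $LT\kappa_1(C_1)$. Having defined $g_t'$, play $a(g_t')$. Given $C_{t+1}$, the plan $g_t'[O_{t+1}]$ is a local function of $Y_{t+1}$. Lemma~\ref{lem:decode} replaces it by a local function $g_{t+1}'$ of $Z_{t+1}$, and the conditional mean of $\tilde J_{t+1}$ drops by at most $L(T-t)\kappa_{t+1}(C_{t+1})$. Telescoping \eqref{eq:avg} under this policy gives
\[
\E\tilde J_1(Z_1,\sigma^*(H_1))\le\E\Vh_1+\mathcal E+L\,\E K_1 .
\]
The two inequalities together prove the claim.
\end{proof}

\section{Omitted Analysis in Section~\ref{sec:common}}\label{app:common}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
View an ASPS-based policy starting from $c$ as a map from sequences of later common observations to prescriptions, extended arbitrarily where it is undefined. Each sequence also determines the ASCSs through $\phi^0$. Let $P_j$ be the true law of the next $j$ common observations, and let $\check P_j$ be their law when they are generated by $\check p$. After every prefix of positive true probability, the two conditional laws of the next observation are within $\dl_c/2$ in $\Kc$.

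If $\Kc=\TV$, stepwise coupling gives $\TV(P_j,\check P_j)\le j\dl_c/2$. If $\Kc=\Hel$, each conditional affinity $\sum\sqrt{pq}=1-\frac12\Hel(p,q)^2$ is at least $1-\dl_c^2/8$. By induction, the affinity of $P_j$ and $\check P_j$ is at least $1-j\dl_c^2/8$. Thus $\TV(P_j,\check P_j)\le\Hel(P_j,\check P_j)\le\sqrt j\,\dl_c/2$.

The true mean reward at time $t+j$ differs from the $\check P_j$-mean of $\check r_{t+j}$ by at most $\ep_c+L\,\TV(P_j,\check P_j)$. Sum over $0\le j<m$, using $\sum_{j<m}\sqrt j\le\frac23m^{3/2}$. The true and predicted returns of the policy then differ by at most the stated bound. The predicted return is at most $\Vc_t(z^0)$ for every policy, with equality for $\check d$. Both claims follow.
\end{proof}

\section{Omitted Analysis in Section~\ref{sec:main}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
\emph{Upper bound.} The sequence $x_k$ is nondecreasing. Let $T'$ be the number of $k\le T$ with $x_k\le1$. Cutting the horizon to $T'$ lowers $V_1$ by at most $L(T-T')$ and does not raise $\Vc_1$. Now apply \eqref{eq:mainTV} with horizon $T'$.

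\emph{Lower bound.} We extend the model of Proposition~\ref{prop:counter}, omitting time indices. The pair $(Q^1,Q^2)$ now equals $(0,0)$ with probability $1-3\kappa$ and each other value with probability $\kappa$. The bits $W^1,W^2$ are generated as before. Add fresh independent fair bits $X^0$, seen commonly, and $X^1$, seen by agent~1.

Besides its bit $A^1$, agent~1 announces guesses of $X^0$ and $X^1$. Let $E^i$ be the indicator that the guess of $X^i$ is wrong, and let $I=\mathbf 1\{A^1\oplus A^2=Q^1Q^2\}$. The reward, and the probability that the next flag is $1$, are respectively
\[
FI\Big(L-2\ep_cE^0-\frac{\ep_p}2E^1\Big)\qquad\text{and}\qquad FI\,(1-\dl_cE^0)\Big(1-\frac{\dl_p}4E^1\Big).
\]
They lie in $[0,L]$ and $[0,1]$ by the restrictions on the parameters. The common observation is $(F,X^0)$; here the reward is not observed. Keep $Z^n=Q^n$ and $Z^0=F$.

Conditioning on the ASPS instead of the private histories replaces $E^1$ by $1/2$ in both expressions. This changes them by at most $\ep_p/4$ and $\dl_p/8$, so (ASPS2) and (ASPS3) hold. Conditioning on $F$ instead of the FCS replaces $E^0$ by $1/2$. This changes them by at most $\ep_c$ and $\dl_c/2$, so (ASCS2) and (ASCS3) hold.

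To bound the defect, note that given $C_t$, the pair $Z_{t-1}$ is independent of the fresh private bits. Use shared randomness to draw a copy of $Z_{t-1}$ (if $t>1$), a copy of $X^1$, and one fair bit that serves as both $W^1$ and $W^2$. Each agent copies its own $Q^n$. The output can be coupled to agree with $Y_t$ unless $Q^1Q^2=1$. Hence $\kappa_t\le\kappa$.

With full information, the agents play $A^n=W^n$ and guess correctly, so $V_1=LT$. In the compressed DP, $E^0$ and $E^1$ are independent fair bits, independent of $I$. Every prescription has $I=0$ on at least one value of $(Q^1,Q^2)$, and each value has probability at least $\kappa$. The zero map has $I=0$ with probability exactly $\kappa$. Therefore
\[
\Vc_1=(L-\ep)\sum_{k=1}^T(1-\kappa)^k\Big[\Big(1-\frac{\dl_c}2\Big)\Big(1-\frac{\dl_p}8\Big)\Big]^{k-1}\le L\sum_{k=1}^Te^{-x_k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
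There is one agent, so all defects vanish by \eqref{eq:TC}. Let $j=\lfloor T/2\rfloor$ and $\theta=j^{-1/2}$. At each time $t\le j$ the agent sees a fresh fair sign $X_t$ and chooses a sign $A_t$. A commonly observed sum $\Sigma$, initially zero, then receives an increment $\pm1$ with mean $\beta A_tX_t$. These steps give no reward. At each time $t>j$ the sum stays fixed and the reward is $\frac L2(1+\sin\theta\Sigma)$.

Let $Z^0=\Sigma$ and let $Z^1$ be constant. Rewards are predicted exactly. Averaging over $X_t$ makes the increment fair, which changes its law by at most $\beta$ in $\Hel$, because $|\sqrt{1\pm\beta}-1|\le\beta$. So we may take $(\dl_p,\dl_c)=(8\beta,0)$ if $X_t$ is private, and $(0,2\beta)$ if it is common. In both cases $\Vc_1=(T-j)L/2$ by symmetry.

Under $A_t=X_t$, the final sum satisfies $\E e^{i\theta\Sigma}=(\cos\theta+i\beta\sin\theta)^j$. Its modulus is at least $(1-\frac1{2j})^j\ge\frac12$, and its argument is $\omega=j\arctan(\beta\tan\theta)$. Concavity of $\arctan$ gives $\omega\ge\beta\sqrt j$. Since $\tan\theta\le\frac\pi2\theta$ on $[0,1]$, we also have $\omega\le\frac\pi2\beta\sqrt j\le\frac\pi2$. Hence $\E\sin\theta\Sigma\ge\beta\sqrt j/\pi$. Using $T-j\ge T/2$ and $j\ge T/3$,
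\[
V_1-\Vc_1\ge(T-j)\frac{L\beta\sqrt j}{2\pi}\ge\frac{L\beta T^{3/2}}{4\pi\sqrt3}\ge\frac{L\beta T^{3/2}}{22}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Deleting the reports from a policy in a test gives a policy in the original model with the same law of observations, actions and ASPSs. So a test has the same $\dl_p$ and $\kappa^*$. The maximizers in \eqref{eq:K} for the different values of $C_1$ combine into one policy, which gives $\E K_1(C_1)\le\binom{T+1}2\kappa^*$. The upper bound now follows from Theorem~\ref{thm:private}.

For the lower bound, let $t$ and $d$ attain $\kappa^*$. Under $d$, the FCS at time $s$ is a function of $O_{1:s}^0$, so the action that $d$ prescribes is a function of $(O_{1:s}^0,Z_s)$. Extend this function arbitrarily to sequences that $d$ does not reach. For each $o_{1:t}^0$ that $d$ reaches, let $u(o^0_{1:t};\cdot,\cdot)$ attain \eqref{eq:dual} for the conditional law of $(Z_t,Y_t)$. Put $u=0$ for the other sequences.

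Define a test as follows. At each time $s<t$, pay $L$ if the joint action is the one that $d$ prescribes, and $0$ otherwise. At time $t$, agent $n$ reports a value $y^n$ in the range of $Y_t^n$, and the team receives $L\,u(O_{1:t}^0;Z_t,y)$. Later rewards are zero. Agents with full histories can follow $d$ and report $Y_t$, which earns
\[
L(t-1)+L\,\E^du(O_{1:t}^0;Z_t,Y_t).
\]

Now take any ASPS-based policy $d'$. For each $o_{1:t}^0$, its report at time $t$ is a local function of $Z_t$ (chosen arbitrarily if $d'$ does not reach that sequence). Let $d''$ follow $d$ before time $t$ and then use this reporting rule. Run $d'$ and $d''$ with the same randomness. If $d'$ takes the action prescribed by $d$ at every $s<t$, the two total rewards agree. Otherwise $d'$ earns at most $L(t-1)$, while $d''$ earns at least that much. So $d''$ is at least as good as $d'$.

By the choice of $u$, the mean reward of $d''$ at time $t$, given $O_{1:t}^0$, falls short of that of reporting $Y_t$ by at least $L\kappa_t(C_t)$. The gap in this test is therefore at least $L\kappa^*$.
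\end{proof}

\section{Omitted Analysis in Section~\ref{sec:compare}}\label{app:defect}

\begin{proof}[Proof of Proposition~\ref{prop:defect}]
Write $Z=\phi(Y)$. Draw $f^n(z^n)$ from $\P(Y^n\in\cdot\mid Z^n=z^n)$, independently for all $n$ and $z^n$, and put $\tilde Y=f(Z)$. Since $\phi(\tilde Y)=Z$, we have $D(Y|Z)\le\TV(\mathrm{Law}\,Y,\mathrm{Law}\,\tilde Y)$. With $z=\phi(y)$,
\[
\P(\tilde Y=y)=\P(Z=z)\prod_n\frac{\P(Y^n=y^n)}{\P(Z^n=z^n)} .
\]
Hence $\mathrm{KL}(\mathrm{Law}\,Y\,\|\,\mathrm{Law}\,\tilde Y)=\TC(Y)-\TC(Z)$, an identity that appears for $N=2$ in \cite{DMM}. Pinsker's inequality gives \eqref{eq:TC}.

For \eqref{eq:tri}, replace the coordinates of $Y$ by those of $\tilde Y$ one at a time. The vectors $(\tilde Y^{1:n-1},Y^{n:N})$ and $(\tilde Y^{1:n},Y^{n+1:N})$ arise from $(Y^n,X^n)$ and $(\tilde Y^n,X^n)$ through the same Markov kernel. These two pairs have laws $\P(y^n)\P(x^n|Y^n=y^n)$ and $\P(y^n)\P(x^n|Z^n=\phi^n(y^n))$. The total variation distance between them is the $n$-th term of \eqref{eq:tri}. A Markov kernel does not increase total variation distance, so the triangle inequality completes the proof.
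\end{proof}

\end{document}
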